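\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Pq}{\mathcal{P}_q}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\I}{\bm{I}}
\newcommand{\K}{\bm{K}}
\newcommand{\M}{\bm{M}}
\newcommand{\R}{\bm{R}}
\newcommand{\U}{\bm{U}}
\newcommand{\V}{\bm{V}}
\newcommand{\W}{\bm{W}}
\newcommand{\X}{\bm{X}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\Sig}{\bm{\Sigma}}

\title{How Many Random Gegenbauer Features Are Needed?\\
Sharp Thresholds in Every Degree and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Gegenbauer features approximate a kernel by evaluating spherical polynomials at uniformly random directions. If $N$ is the dimension of the space of polynomials of degree at most $q$ on $\Sph$, the matrix Chernoff bound shows that $O(N\log N)$ directions suffice. We determine the worst-case number of directions for all $d\ge3$ and $q\ge1$, at any fixed accuracy. A two-sided spectral approximation takes $\Theta(N(1+\log q/\log d))$ directions. Its lower half, which governs the stability of regression, takes $\Theta(N)+(2/e)^{d+O(d^{1/3})}N\log N$ directions. There is therefore a phase transition at $d=\log\log N/\log(e/2)$. Above this dimension, any constant oversampling factor larger than one gives the same smallest eigenvalue as a Gaussian sketch. Below it, no constant factor is enough. Our main tool is a new matrix Chernoff inequality for i.i.d.\ positive semidefinite summands. It bounds each extreme eigenvalue by its Marchenko--Pastur edge plus a one-sided scalar Chernoff bound for a single direction.
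\end{abstract}

\section{Introduction}

Random features replace an $n\times n$ kernel matrix $\K$ by a low-rank product $\Z^\top\Z$, using a map drawn without looking at the data \cite{RR07}. The guarantee on which many learning algorithms rely is spectral \cite{AKM17}:
\begin{equation}\label{eq:spectral}
(1-\varepsilon)(\K+\lambda\I)\preceq\Z^\top\Z+\lambda\I\preceq(1+\varepsilon)(\K+\lambda\I).
\end{equation}
The lower inequality is useful on its own. It gives risk bounds for kernel ridge regression \cite{ZMDR19}, and for $\lambda=0$ it is the stability condition for least squares \cite{CDL13}.

Han, Zandieh and Avron \cite{HZA22} obtained \eqref{eq:spectral} for \emph{generalized zonal kernels} (GZK), a class containing the Gaussian, dot-product and neural tangent kernels. Their features evaluate a Gegenbauer expansion at $m$ uniformly random directions. Suppose the expansion is cut at degree $q$, and let $N$ be the dimension of the polynomials of degree at most $q$ on $\Sph$. Then $N$ directions are necessary in the worst case, and their matrix Chernoff argument shows that $O(\varepsilon^{-2}N\log N)$ are sufficient.

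The same logarithmic gap appears throughout leverage score sampling. On a sphere of fixed dimension the logarithm is needed, because random points leave holes. For $q=1$ it is not needed, by the Bai--Yin law \cite{BY93}. Kernel approximation lies between these cases, since $q$ and $d$ both grow. We determine what happens over the whole range. The two inequalities in \eqref{eq:spectral} turn out to fail for different reasons and at very different scales.

\subsection{Overview of Our Contributions}

\begin{itemize}
\item We show that two-sided approximation takes $\Theta(N(1+\log q/\log d))$ directions (Theorem~\ref{thm:count}). Thus $O(N)$ directions suffice exactly when $q$ is polynomial in $d$.

\item We show that the lower inequality takes $\Theta(N)+(2/e)^{d+O(d^{1/3})}N\log N$ directions (Theorem~\ref{thm:count}). Here $O(N)$ directions suffice until $q$ is \emph{doubly exponential} in $d$.

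\item For $m\sim\rho N$ with $\rho>1$, we find the limit of the best constant in the lower inequality. It drops from the Gaussian value $(1-\rho^{-1/2})^2$ to $0$ when $(\log\log N)/d$ crosses $\log(e/2)$ (Theorem~\ref{thm:edges}).

\item The upper bounds follow from an inequality for arbitrary i.i.d.\ positive semidefinite matrices of bounded trace (Theorem~\ref{thm:chernoff}). Its leading term is the Marchenko--Pastur edge, and the logarithm enters only through the tail of one scalar sum. It applies to any i.i.d.\ random feature scheme with bounded ridge leverage scores.
\end{itemize}

\begin{table}[h]
\centering
\caption{Number of directions at fixed accuracy. The first row gives upper bounds. The second gives matching upper and lower bounds.}
\begin{tabular}{lll}
\toprule
 & Two-sided approximation & Lower inequality\\
\midrule
Matrix Chernoff \cite{HZA22,ZHA22,FHJU23} & $O(N\log N)$ & $O(N\log N)$\\
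This work & $\Theta\big(N(1+\frac{\log q}{\log d})\big)$ & $\Theta(N)+(2/e)^{d+O(d^{1/3})}N\log N$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Our question is equivalent to asking when random points on the sphere satisfy a Marcinkiewicz--Zygmund inequality. The bound $O(N\log N)$ is proved in \cite{ZHA22,FHJU23}, using matrix concentration \cite{Rud99,Tro15}. Holes are a classical obstruction in fixed dimension \cite{BG04}, and quantitative constraints on arbitrary sampling measures are given in \cite{EG26}. For \emph{fixed} degree and $d\to\infty$, the limiting spectrum of Gegenbauer matrices is known \cite{LY22}. So are the extreme eigenvalues of related models with independent coordinates \cite{KNH24}.

Logarithm-free bounds for sample covariance matrices have been proved under concentration of quadratic forms \cite{SV13,CT18,MM26} and under bounded marginal moments \cite{Tik18}. These hypotheses do not cover $q\gg d$, where a polynomial can concentrate on a cap of measure $e^{O(d)}/N$. Indeed, in most of the range where we find the smallest eigenvalue, the largest one diverges. The comparison theorems of \cite{BvH24,Tro25,Tro26} leave a Gaussian matrix to be estimated. For the largest eigenvalue, they keep an error of order $N\log N$ in our setting. The form of Theorem~\ref{thm:chernoff} is modelled on the bound of Bandeira and van Handel for independent entries \cite{BvH16}.

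Our proof builds on the barrier method \cite{BSS12} and its randomized versions \cite{SV13,LS15}. Minimizing a resolvent potential over a shift is an idea from \cite{ALO15}. Revealing a Poisson sample at adaptively chosen speeds is a random time change \cite{EK86}, related to soft local times \cite{PT15}. What is new is to give every possible summand its own clock and its own potential. On the sphere we use an inequality of Lieb and Beckner \cite{Lie83,Bec93}. The constant $e/2$ is the one in the entropic uncertainty principle \cite{Bec75}. Our localized polynomial is built from the three-term recurrence, as in \cite{BN06}.

\section{Preliminaries}

\paragraph{Notations.}
Throughout, $d\ge3$, $\nu=d-1$, $q\ge1$, and logarithms are natural. The sphere carries its uniform probability measure, $w$ is a uniform point on it, and $\|f\|_p^p=\E|f(w)|^p$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless they carry a subscript.

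\subsection{Gegenbauer Polynomials}

Let $P_d^\ell$ be the Gegenbauer polynomial normalized by $P_d^\ell(1)=1$, and let $\alpha_{\ell,d}$ be the dimension of the spherical harmonics of degree $\ell$. The space $\Pq$ of polynomials of degree at most $q$ on $\Sph$ has dimension
\[
N=\sum_{\ell\le q}\alpha_{\ell,d}=\binom{q+\nu}{\nu}+\binom{q+\nu-1}{\nu}.
\]
Let $Y(w)\in\RR^N$ list the values of an orthonormal basis of $\Pq$. By the addition theorem,
\begin{equation}\label{eq:addition}
\langle Y(x),Y(w)\rangle=\sum_{\ell\le q}\alpha_{\ell,d}P_d^\ell(\langle x,w\rangle),\qquad \|Y(w)\|^2=N.
\end{equation}
In particular, $\|f\|_\infty^2\le N\|f\|_2^2$ for $f\in\Pq$. We also use the sharp Sobolev inequality on the sphere.

\begin{lemma}[\cite{Lie83,Bec93}]\label{lem:beckner}
Let $2<p<\infty$, and let $f=\sum_\ell f_\ell$ be the spherical harmonic expansion of a polynomial on $\Sph$. Then
\[
\|f\|_p^2\le\sum_\ell\Big(\prod_{j=0}^{\ell-1}\frac{j+\nu-\nu/p}{j+\nu/p}\Big)\|f_\ell\|_2^2 .
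\]
\end{lemma}

\subsection{Generalized Zonal Kernels and Their Features}

Following \cite{HZA22}, radial functions $h_\ell:\RR\to\RR^s$ define a kernel on $\RR^d\setminus\{0\}$ and a feature map of degree $q$:
\[
k(x,y)=\sum_{\ell\ge0}\langle h_\ell(\|x\|),h_\ell(\|y\|)\rangle P_d^\ell\Big(\frac{\langle x,y\rangle}{\|x\|\|y\|}\Big),\qquad
\phi_x(w)=\sum_{\ell\le q}\sqrt{\alpha_{\ell,d}}\,h_\ell(\|x\|)P_d^\ell\Big(\frac{\langle x,w\rangle}{\|x\|}\Big).
\]
For data $x_1,\dots,x_n$, let $\K$ be the kernel matrix and let $\K_q$ be its part with $\ell\le q$. Then $[\K_q]_{ij}=\E\langle\phi_{x_i}(w),\phi_{x_j}(w)\rangle$. Given i.i.d.\ uniform directions $w_1,\dots,w_m$, the $j$th column of $\Z\in\RR^{ms\times n}$ stacks the vectors $\phi_{x_j}(w_i)/\sqrt m$.

\section{A Matrix Chernoff Inequality with Sharp Edges}

Let $\W$ be a random positive semidefinite matrix with
\begin{equation}\label{eq:model}
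\Tr\W\le L\ \text{ almost surely},\qquad \Sig:=\E\W\preceq\I,
\end{equation}
and let $\W_1,\W_2,\dots$ be independent copies of it. A sign $\sigma\in\{+1,-1\}$ selects the upper or the lower tail.

\begin{defn}[Scalar deviation]
Put $\Psi(x)=e^x-1-x$. For $\tau,b>0$ define
\[
\psi_\sigma(\tau)=\tau\sup_{\|u\|=1}\E\,\Psi\Big(\frac{\sigma\,u^\top\W u}{\tau}\Big),\qquad
\Delta_\sigma(b)=\inf_{\tau>0}\{\tau b+m\,\psi_\sigma(\tau)\}.
\]
\end{defn}

For one fixed unit vector $u$, the scalar Chernoff bound says that $\sigma\sum_{i\le m}u^\top(\W_i-\Sig)u$ exceeds $\Delta_\sigma(b)$ with probability at most $e^{-b}$. A union bound over a net of vectors would need $b$ proportional to the dimension. We show that a logarithmic $b$ is enough.

\begin{theorem}[Matrix Chernoff inequality with sharp edges]\label{thm:chernoff}
Assume \eqref{eq:model}. Let $m\ge L$, $0<b\le m$, $0<\gamma\le1$ and $\sigma\in\{+1,-1\}$. With probability at least $1-(1+\gamma^{-2}\Tr\Sig)e^{-b}$,
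\[
\lambda_{\max}\Big(\sigma\sum_{i=1}^m(\W_i-\Sig)\Big)\le 2\sqrt{mL}+\sigma L+C\Big(\gamma\sqrt{mL}+\Delta_\sigma(b/\gamma)+\sqrt{mb}\Big).
\]
\end{theorem}

For $\Sig=\I$, the leading term places the spectrum of $\sum_i\W_i$ between the Marchenko--Pastur edges $(\sqrt m\pm\sqrt L)^2$. One always has $\Delta_\sigma(b)\le2\sqrt{mLb}+Lb$. For rank-one summands, this recovers the usual matrix Chernoff bound up to constants.

\medskip\noindent\emph{Proof Sketch.}
We Poissonize the sample and give each possible value $\V$ of $\W$ its own clock. Copies of $\V$ are revealed only while this clock runs. A scalar barrier moves at constant speed, and the clock of $\V$ pauses whenever a copy of $\V$ would be dangerous for the barrier. The spectrum therefore never crosses the barrier. Pausing changes only the order in which the sample is revealed, so it remains to show that a given clock finishes on time. For this we use a potential whose gradient is a combination of single directions with total weight at most one. Its increments then obey the scalar Chernoff bound. The full proof is in Appendix~\ref{app:chernoff}.\hfill$\square$

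\medskip\noindent\textbf{Remark.}
For any random features with $\E\,\Phi_w\Phi_w^\top=\K$, one can take $\W=(\K+\lambda\I)^{-1/2}\Phi_w\Phi_w^\top(\K+\lambda\I)^{-1/2}$. Then $\Tr\W$ is the ridge leverage score and $\Tr\Sig$ is the statistical dimension $s_\lambda$. So \eqref{eq:spectral} holds with probability $1-\delta$ as soon as $m\ge C\varepsilon^{-2}(L+b)$ and $\Delta_\pm(b)\le c\varepsilon m$, where $b=\log(2(1+s_\lambda)/\delta)$.

\section{The Number of Gegenbauer Features}

\subsection{Warm-up: Reduction to Frame Bounds}

Let $A_m$ and $B_m$ be the smallest and largest eigenvalues of $\frac1m\sum_{i\le m}Y(w_i)Y(w_i)^\top$. Equivalently, they are the minimum and maximum of $\frac1m\sum_if(w_i)^2$ over $f\in\Pq$ with $\|f\|_2=1$.

\begin{lemma}\label{lem:frame}
For every GZK and every dataset, $A_m\K_q\preceq\Z^\top\Z\preceq B_m\K_q$. There is a fixed GZK and a fixed dataset with $\K=\K_q\succ0$ for which neither constant can be improved, whatever the directions are.
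\end{lemma}

\begin{proof}
For $v\in\RR^n$ put $f=\sum_jv_j\phi_{x_j}$. Its $s$ coordinates lie in $\Pq$. Moreover $v^\top\K_qv=\E\|f(w)\|^2$ and $\|\Z v\|^2=\frac1m\sum_i\|f(w_i)\|^2$, which gives the inequalities. Now take $s=1$, $h_\ell=\sqrt{\alpha_{\ell,d}}$ for $\ell\le q$, and $h_\ell=0$ otherwise. Choose $N$ points of the sphere for which the vectors $Y(x_j)$ form a basis. By \eqref{eq:addition}, the map $v\mapsto f$ is a bijection onto $\Pq$.
\end{proof}

Since $\lambda$ may be arbitrarily small, the worst case of \eqref{eq:spectral} is governed by two quantities:
\begin{align*}
m_{\rm low}(\varepsilon)&=\min\{m:\Pr[A_m\ge1-\varepsilon]\ge1/2\},\\
m_{\rm two}(\varepsilon)&=\min\{m:\Pr[A_m\ge1-\varepsilon\text{ and }B_m\le1+\varepsilon]\ge1/2\}.
\end{align*}
For $0<\varepsilon<1$ both are at least $N$, because $A_m=0$ when $m<N$.

\subsection{Tails of a Single Polynomial}

In the rest of this section $\W=Y(w)Y(w)^\top$. Thus $L=N$, $\Sig=\I$, and $u^\top\W u=f(w)^2$ for a polynomial $f$ of unit norm. Define
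\[
H=\log\binom{\nu+\min\{q,\nu\}}{\nu},\qquad \chi=\frac{\log N}{H\log H}.
\]
We have $1<\log d\le H\le2\nu$. If $q\le\nu$, then $\log N\le2H$. If $q>\nu$, then $H\ge\nu\log2$ and $\log N\le C\nu\log(eq/\nu)$. Therefore
\begin{equation}\label{eq:chi}
\chi\le\frac{2}{\log\log d}\ \text{ if }q\le\nu,\qquad \chi\le C\,\frac{\log(eq/\nu)}{\log d}\ \text{ if }q>\nu.
\end{equation}

\begin{lemma}[Scalar tails]\label{lem:tails}
\leavevmode
\begin{enumerate}
\item[(a)] Every $f\in\Pq$ with $\|f\|_2=1$ satisfies $\|f\|_4^4\le9Ne^{-H/40}$.
\item[(b)] If $\tau\ge40N/(H\log H)$, then $\psi_\pm(\tau)\le CN/(\tau H\log H)$.
\item[(c)] For $0<\zeta<1$ there is $C_\zeta$ such that $\psi_-\big(N(2/e)^de^{C_\zeta d^{1/3}}\big)\le\zeta$ whenever $q\ge\nu^2$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:tails}. For $b=3\log N$ and $0<\gamma\le1$, the lemma gives
\begin{align}
\Delta_\pm(b/\gamma)&\le C\gamma^{-1}\big(\sqrt{mN\chi}+N\chi\big),\label{eq:dtwo}\\
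\Delta_-(b/\gamma)&\le\zeta m+C\gamma^{-1}\big((2/e)^de^{C_\zeta d^{1/3}}N\log N+d^{-1/160}\sqrt{mN}\big).\label{eq:dlow}
\end{align}
Indeed, \eqref{eq:dtwo} follows by optimizing $\tau$ in (b). For $q\ge\nu^2$, \eqref{eq:dlow} follows from (c). For $q<\nu^2$ we have $\log N\le CH^2$, and hence $e^{-H/40}\log N\le Cd^{-1/80}$. Part (a) and $\Psi(-x)\le x^2/2$ give $\psi_-(\tau)\le9Ne^{-H/40}/(2\tau)$, and optimizing $\tau$ yields the last term of \eqref{eq:dlow}.

\subsection{Holes and Clusters}

The next two lemmas give the matching obstructions. They are proved in Appendix~\ref{app:lower}.

\begin{lemma}[Holes]\label{lem:holes}
For $0<\delta<1/2$ there is $C_\delta$ such that the following holds. If $q\ge C_\delta d^2$ and $m\le(2/e)^de^{-C_\delta d^{1/3}}N\log N$, then
\[
\Pr[A_m\le\delta]\ge\frac{(1-2\delta)^2}{1+N^{-1/8}}.
\]
\end{lemma}

\begin{lemma}[Clusters]\label{lem:clusters}
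For $R\ge1$ there is $c_R>0$ such that $\Pr[B_m\ge R]\ge1-e^{-q}$ whenever $N\le m\le c_RN\log q/\log d$.
\end{lemma}

\subsection{Main Theorems}

\begin{theorem}[Number of features]\label{thm:count}
For all $d\ge3$, $q\ge1$ and $0<\varepsilon<1$,
\begin{equation}\label{eq:two}
c\,N\Big(1+\frac{\log q}{\log d}\Big)\le m_{\rm two}(\varepsilon)\le\frac{C}{\varepsilon^2}\,N\Big(1+\frac{\log q}{\log d}\Big),
\end{equation}
\begin{equation}\label{eq:low}
\frac N2+\Big(\frac2e\Big)^de^{-C_\varepsilon d^{1/3}}N\log N\le m_{\rm low}(\varepsilon)\le\frac{CN}{\varepsilon^2}+\Big(\frac2e\Big)^de^{C_\varepsilon d^{1/3}}N\log N.
\end{equation}
For every $m$ at least as large as the respective upper bound, the required inequalities hold with probability at least $1-1/N$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:chernoff} with $\gamma=1$ and $b=3\log N$, which is at most $m$ once $m\ge2N$. Since $N\ge4$, the failure probabilities for the two signs add up to at most $2(1+N)N^{-3}\le1/N$. Outside the failure events,
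\[
m(B_m-1)\le C\big(\sqrt{mN}+\Delta_+(b)\big),\qquad m(1-A_m)\le C\big(\sqrt{mN}+\Delta_-(b)\big).
\]
The upper bound in \eqref{eq:two} follows from \eqref{eq:chi} and \eqref{eq:dtwo}. The upper bound in \eqref{eq:low} follows from \eqref{eq:dlow} with $\zeta=c\varepsilon$.

The lower bound in \eqref{eq:two} follows from $m_{\rm two}\ge N$ and Lemma~\ref{lem:clusters} with $R=2$. For \eqref{eq:low}, take $\delta=(1-\varepsilon)/20$. Enlarge $C_\delta$ so that $q\ge C_\delta d^2$ forces $N^{-1/8}\le1/2$. For such $q$ the probability in Lemma~\ref{lem:holes} exceeds $1/2$, and we average the resulting bound with $m_{\rm low}\ge N$. For smaller $q$ the quantity $(2/e)^d\log N$ is bounded in terms of $\varepsilon$, so $m_{\rm low}\ge N$ suffices.
\end{proof}

\begin{theorem}[Phase transitions]\label{thm:edges}
Let $d\to\infty$, let $q=q(d)\ge1$ be arbitrary, and let $m/N\to\rho\in(1,\infty)$. Then, in probability,
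\[
A_m\to\begin{cases}(1-\rho^{-1/2})^2&\text{if }\ \limsup\frac{\log\log N}{d}<\log\frac e2,\\[3pt]
0&\text{if }\ \liminf\frac{\log\log N}{d}>\log\frac e2,\end{cases}
\qquad
B_m\to\begin{cases}(1+\rho^{-1/2})^2&\text{if }\ q\le d^{1+o(1)},\\[3pt]
\infty&\text{if }\ \frac{\log q}{\log d}\to\infty.\end{cases}
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:chernoff} with $b=3\log N$ and fixed $\gamma$. The failure probability tends to zero. In the first case for $A_m$, \eqref{eq:dlow} gives $\Delta_-(b/\gamma)\le(\zeta+o(1))m$. Hence
\[
A_m\ge(1-\rho^{-1/2})^2-C(\gamma+\zeta)-o(1).
\]
In the first case for $B_m$, we have $\chi\to0$ by \eqref{eq:chi}. So \eqref{eq:dtwo} gives $B_m\le(1+\rho^{-1/2})^2+C\gamma+o(1)$. Both $\gamma$ and $\zeta$ are arbitrary.

The reverse inequalities hold because the empirical spectral distribution converges to the Marchenko--Pastur law, as shown in Appendix~\ref{app:mp}. The two remaining cases follow from Lemmas~\ref{lem:holes} and~\ref{lem:clusters}, whose hypotheses eventually hold for every fixed $\delta$ and $R$.
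\end{proof}

\section{Application to Kernel Approximation and Regression}

\begin{corollary}\label{cor:gzk}
Let $m\ge C\varepsilon^{-2}N(1+\log q/\log d)$. With probability at least $1-1/N$, \eqref{eq:spectral} holds simultaneously for all GZKs, all datasets and all $\lambda>0$ such that $\sum_{\ell>q}\sum_{j\le n}\|h_\ell(\|x_j\|)\|^2\le\varepsilon\lambda$.
\end{corollary}

\begin{proof}
The double sum is the trace of the positive semidefinite matrix $\K-\K_q$. Thus $\K-\varepsilon\lambda\I\preceq\K_q\preceq\K$. Now apply Lemma~\ref{lem:frame} and Theorem~\ref{thm:count}.
\end{proof}

For the Gaussian kernel on data of radius $r$, the truncation estimates in \cite{HZA22} allow $q=O(d+r^2+\log\frac{n}{\varepsilon\lambda})$. Hence $O(N/\varepsilon^2)$ directions suffice whenever $r$ and $\log\frac n{\varepsilon\lambda}$ are polynomial in $d$.

Next, let $F\in L^2(\Sph)$, let $f^*$ be its projection onto $\Pq$, and let $\hat f\in\Pq$ be the least squares fit to the values $F(w_i)$. We follow the argument of \cite{CDL13}. The normal equations give
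\[
\|\hat f-f^*\|_2\le A_m^{-1}\Big\|\frac1m\sum_iY(w_i)(F-f^*)(w_i)\Big\|.
\]
The summands are independent and centered, so for every $a>0$,
\[
\E\big[\|F-\hat f\|_2^2\,\mathbf 1_{\{A_m\ge a\}}\big]\le\Big(1+\frac{N}{a^2m}\Big)\|F-f^*\|_2^2 .
\]
Note that $1/\log(e/2)<3.26$. By Theorem~\ref{thm:edges}, if $N\to\infty$ and $d\ge3.26\log\log N$, then $\lceil\rho N\rceil$ uniform samples give a constant-factor approximation for every fixed $\rho>1$. In this range, that removes the logarithm from the sample complexity in \cite{ZHA22} and attains the optimal leading constant.

\section{Conclusion}

Random Gegenbauer features have two separate obstructions. Clusters of directions spoil the upper spectral bound once the degree is superpolynomial in $d$. Holes spoil the lower bound only when $\log N$ reaches $(e/2)^{d+O(d^{1/3})}$. These are worst-case statements for kernels of degree $q$, and a particular dataset may need fewer features. We have not determined the coefficient of $d^{1/3}$, the sharp dependence on $\varepsilon$ in every regime, or the limit of $B_m$ when $q=d^\alpha$ with $\alpha>1$.

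\appendix

\section{Proof of the Matrix Chernoff Inequality}\label{app:chernoff}

We first treat a Poisson number of summands.

\begin{lemma}\label{lem:poisson}
Assume \eqref{eq:model}. Let $m>L$ be real, and let $\mathsf m$ be an independent Poisson variable of mean $m$. For $\tau,b>0$ and $0<\gamma\le1$, with probability at least $1-\gamma^{-2}e^{-b}\Tr\Sig$,
\[
\lambda_{\max}\Big(\sigma\Big(\sum_{i\le\mathsf m}\W_i-m\Sig\Big)\Big)\le(2+2\gamma)\sqrt{mL}+\sigma L+24\Big(\frac{\tau b}{\gamma}+m\psi_\sigma(\tau)\Big).
\]
\end{lemma}

\begin{proof}
\textbf{Step 0: finite support.}
Replace $\W$ by its conditional expectation with respect to a finite partition. This preserves \eqref{eq:model} and $\Sig$, and it does not increase $\psi_\sigma$, by Jensen's inequality. Along suitable refining partitions these approximations converge to $\W$ almost surely. Failure of the bound is a strict inequality, so the claim passes to the limit by Fatou's lemma.

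We may therefore assume that $\W$ takes finitely many values $\V_j$, with probabilities $p_j$. Let $\Pi_j$ be independent Poisson processes of rates $p_j$. Then $\sum_{i\le\mathsf m}\W_i$ has the law of $\sum_j\Pi_j(m)\V_j$.

\medskip\noindent\textbf{Step 1: parameters.}
Put
\[
v_0=\sqrt{L/m}<1,\qquad g=\frac{v_0}{1+\sigma v_0},\qquad \bar a=2+\sigma v_0\le3,\qquad \bar g=\frac{\bar ag^2}{v_0},
\]
and define the speed function $a(G)=\bar a\,(1-G/\bar g)_+$ for $G\ge0$. Direct calculation gives
\[
a(g)=1,\qquad 1-\sigma\bar g=(1+\sigma v_0)^{-2},\qquad v_0(1-\sigma G)-\bar a\,(1-G/\bar g)\,G=v_0(1-G/g)^2 .
\]
Consequently,
\begin{equation}\label{eq:speed}
1-\sigma G\ge\frac14\quad\text{and}\quad\frac{a(G)\,G}{1-\sigma G}\le v_0\qquad\text{for }0\le G\le\bar g.
\end{equation}
Finally, set
\[
t_*=(1+\gamma)m,\qquad \kappa=\frac{12\tau b}{\gamma m},\qquad v=v_0+12\psi_\sigma(\tau)+\kappa .
\]

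\medskip\noindent\textbf{Step 2: the clocks.}
Start from $T_j(0)=0$. For $0\le t\le t_*$ define
\begin{gather*}
\X_t=\sum_j\big(\Pi_j(T_j(t))-p_jT_j(t)\big)\V_j,\qquad \M_t=(L/g+vt)\I-\sigma\X_t,\\
G_j(t)=\Tr(\V_j\M_t^{-1}),\qquad T_j'(t)=a_j(t):=a(G_j(t))\,\mathbf 1_{\{T_j(t)<m\}} .
\end{gather*}
While $\M_t\succ0$, this is a locally Lipschitz differential equation between the times at which a count jumps or a clock reaches $m$. There are finitely many such times, since there are at most $\sum_j\Pi_j(m)$ jumps.

We check that $\M_t$ stays positive definite, using $\V_j\preceq G_j\M_t$. Between jumps, $\M_t'=v\I+\sigma\sum_jp_ja_j\V_j$. A jump of type $j$ subtracts $\sigma\V_j$, and it can occur only when $G_j\le\bar g$.
\begin{itemize}
\item If $\sigma=+1$, then $\M_t$ increases between jumps. A jump leaves at least $(1-\bar g)\M_{t-}\succeq\M_{t-}/4$.
\item If $\sigma=-1$, then jumps increase $\M_t$. Between jumps $\M_t'\succeq-\bar a\bar g\,\M_t$, so $e^{\bar a\bar gt}\M_t$ is nondecreasing.
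\end{itemize}
Thus the process is defined up to time $t_*$ and $\M_{t_*}\succ0$. Since $L/g=\sqrt{mL}+\sigma L$, we obtain almost surely
\begin{equation}\label{eq:barrier}
\lambda_{\max}(\sigma\X_{t_*})\le L/g+vt_*\le(2+\gamma)\sqrt{mL}+\sigma L+24\Big(\frac{\tau b}\gamma+m\psi_\sigma(\tau)\Big).
\end{equation}

After time $t_*$, run each unfinished clock at unit speed until it reaches $m$. The final value of the process is $\X_\infty=\sum_j\Pi_j(m)\V_j-m\Sig$. The speeds depend only on what has already been revealed. By the lack of memory of Poisson processes, the counts $\Pi_j(T_j(t))$ therefore have compensators $p_jT_j(t)$ and no common jumps. This is the standard random time change construction \cite[Chapter~6]{EK86}.

\medskip\noindent\textbf{Step 3: a potential for one clock.}
Fix an index $i$. We will show that
\begin{equation}\label{eq:finish}
\Pr[T_i(t_*)<m]\le e^{-b}.
\end{equation}
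If $\V_i=0$, the clock runs at speed $\bar a>1$ and there is nothing to prove. Otherwise, for $\M\succ0$ and $r>0$ define
\[
F(\M,r)=\min_{y\ge0}\big\{y+r\Tr\big(\V_i(\M+y\I)^{-1}\big)\big\}\ \ge0 .
\]
The objective is strictly convex in $y$ and tends to infinity, so the minimizer $y$ is unique. Put $\R=(\M+y\I)^{-1}$ and $\U=r\R\V_i\R\succeq0$. The first-order condition says that
\begin{equation}\label{eq:kkt}
\Tr\U\le1,\qquad\text{with equality if }y>0 .
\end{equation}
By the envelope theorem, $F$ is continuously differentiable, with $\nabla_{\M}F=-\U$ and $\partial_rF=\Tr(\V_i\R)$.

For $t<t_*$ let $F_t=F\big(\M_t,\kappa(t_*-t)/\bar g\big)$, and write $z_j=\Tr(\U\V_j)\ge0$. Between jumps,
\begin{equation}\label{eq:drift}
F_t'=-v\Tr\U-\sigma\sum_jp_ja_jz_j-\frac\kappa{\bar g}\Tr(\V_i\R).
\end{equation}
Now consider a jump of type $j$. The eigenvalues of $\R^{1/2}\V_j\R^{1/2}$ lie in $[0,G_j]$, because $\R\preceq\M^{-1}$. On this interval we have $(1-\sigma x)^{-1}-1\le\sigma x/(1-\sigma G_j)$ for both signs. Hence
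\[
(\M-\sigma\V_j+y\I)^{-1}-\R\preceq\frac{\sigma\,\R\V_j\R}{1-\sigma G_j}.
\]
Keeping the old value of $y$ in the minimum shows that the jump of $F_t$ is at most
\[
\xi_j:=\frac{\sigma z_j}{1-\sigma G_j}.
\]
Sums involving $\xi_j$ are understood to run over the indices with $a_j>0$. By \eqref{eq:speed} and $\Sig\preceq\I$,
\begin{equation}\label{eq:first}
\sum_jp_ja_j(\xi_j-\sigma z_j)=\sum_jp_jz_j\frac{a_jG_j}{1-\sigma G_j}\le v_0\Tr(\U\Sig)\le v_0\Tr\U .
\end{equation}

Let $\theta=1/(4\tau)$. Since $0\le\sigma\xi_j\le4z_j$, we have $\Psi(\theta\xi_j)\le\Psi(\sigma z_j/\tau)$. By \eqref{eq:kkt}, $\U$ is a convex combination of the zero matrix and of rank-one projections, the latter with total weight $\Tr\U$. Convexity of $\Psi$ and $\Psi(0)=0$ then give
\begin{equation}\label{eq:second}
\frac1\theta\sum_jp_ja_j\Psi(\theta\xi_j)\le12\tau\sum_jp_j\Psi(\sigma z_j/\tau)\le12\psi_\sigma(\tau)\Tr\U .
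\end{equation}
Adding \eqref{eq:drift}, \eqref{eq:first} and \eqref{eq:second}, and using the definition of $v$, we get
\begin{equation}\label{eq:generator}
F_t'+\frac1\theta\sum_jp_ja_j\big(e^{\theta\xi_j}-1\big)\le-\kappa\Big(\Tr\U+\frac{\Tr(\V_i\R)}{\bar g}\Big)\le-\kappa\min\Big\{1,\frac{G_i}{\bar g}\Big\}.
\end{equation}
The last step holds because $\Tr\U=1$ if $y>0$, while $\Tr(\V_i\R)=G_i$ if $y=0$.

\medskip\noindent\textbf{Step 4: the clock finishes on time.}
Put $J_t=\int_0^t\min\{1,G_i(t')/\bar g\}\,dt'$. By \eqref{eq:generator} and the compensation formula, $\exp(\theta F_t+\theta\kappa J_t)$ is a nonnegative local supermartingale on $[0,t_*)$. Since $G_i(0)\le g$, the choice $y=0$ shows that $F_0\le\kappa t_*g/\bar g$. Fatou's lemma and $F_t\ge0$ give
\[
\E\exp(\theta\kappa J_{t_*})\le\exp(\theta\kappa t_*g/\bar g).
\]
By Markov's inequality, $J_{t_*}\le t_*g/\bar g+4\tau b/\kappa$ with probability at least $1-e^{-b}$. On this event,
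\[
\int_0^{t_*}a(G_i(t))\,dt=\bar a\,(t_*-J_{t_*})\ge t_*\,a(g)-\frac{12\tau b}{\kappa}=m .
\]
So clock $i$ reaches $m$ by time $t_*$, which proves \eqref{eq:finish}.

\medskip\noindent\textbf{Step 5: the unrevealed part.}
The compensated counts are orthogonal martingales. Using \eqref{eq:finish} and $\|\V_j\|_F^2\le L\Tr\V_j$,
\[
\E\|\X_\infty-\X_{t_*}\|_F^2=\sum_jp_j\|\V_j\|_F^2\,\E[m-T_j(t_*)]\le mLe^{-b}\Tr\Sig .
\]
Hence $\|\X_\infty-\X_{t_*}\|_F\le\gamma\sqrt{mL}$ except with probability $\gamma^{-2}e^{-b}\Tr\Sig$. Together with \eqref{eq:barrier}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chernoff}]
Let $r=2\sqrt{mb}+2b\le4\sqrt{mb}$ and $m'=m+\sigma r\le5m$. If $m'\le L$, then $\sigma=-1$ and the left side of the claimed bound is at most $m\le L+r\le2\sqrt{mL}-L+r$.

Otherwise, let $\mathsf m$ be Poisson with mean $m'$. The usual Poisson tail bounds give $\sigma(\mathsf m-m)\ge0$ except with probability $e^{-r^2/(2(m+r))}\le e^{-b}$. On this event,
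\[
\sigma\sum_{i\le m}(\W_i-\Sig)\preceq\sigma\Big(\sum_{i\le\mathsf m}\W_i-m'\Sig\Big)+r\I .
\]
Apply Lemma~\ref{lem:poisson} with mean $m'$, choosing $\tau$ so that $\tau b/\gamma+m\psi_\sigma(\tau)\le\Delta_\sigma(b/\gamma)+\sqrt{mb}$. Since $\sqrt{m'L}\le\sqrt{mL}+r/2$, the theorem follows.
\end{proof}

\section{Tails of Spherical Polynomials}\label{app:tails}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
Let $f\in\Pq$ have unit norm, and put $z=f(w)^2\le N$. For $x_j=\nu/(2j+\nu)$ define
\[
g_j(\eta)=\frac1\eta\log\frac{1+\eta x_j}{1-\eta x_j}=2\sum_{i\ge0}\frac{\eta^{2i}x_j^{2i+1}}{2i+1}.
\]
This is positive and increasing in $\eta$. For $0<\eta<1$, put $r=\eta/(1-\eta)$. Lemma~\ref{lem:beckner} with $p=2/(1-\eta)$ gives
\begin{equation}\label{eq:moment}
\E z^{1+r}\le V_\eta^{\,r},\qquad\text{where }\ \log V_\eta=\sum_{j=0}^{q}g_j(\eta).
\end{equation}
For $j\ge1$ we have $g_j(1)=\log(1+\nu/j)$. Thus $\sum_{j=1}^qg_j(1)\le\log N$, and $\sum_{j=1}^{q'}g_j(1)=H$ for $q'=\min\{q,\nu\}$. It follows that
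\begin{equation}\label{eq:gain}
\log\frac{V_\eta}N\le g_0(\eta)-\sum_{j=1}^{q'}\big(g_j(1)-g_j(\eta)\big).
\end{equation}

\medskip\noindent\textbf{Part (a).}
Take $\eta=1/2$, so that $r=1$ and $g_0(\eta)=\log9$. The series shows that $g_j(1)-g_j(1/2)\ge\frac34(g_j(1)-2x_j)$. It also shows that $2x_j/g_j(1)$ is decreasing in $x_j$. For $j\le\nu$ we have $x_j\ge1/3$, so this ratio is at most $2/(3\log2)<0.962$. Hence $g_j(1)-g_j(1/2)\ge g_j(1)/40$, and \eqref{eq:gain} gives $\E z^2\le9Ne^{-H/40}$.

\medskip\noindent\textbf{Part (b).}
Let $\mu_k=\E z^k/N^{k-1}$. This is at most $1$ and nonincreasing in $k$. For an integer $2\le k\le\nu$, take $\eta=1-1/k$. Then $r=k-1$ and $rg_0(\eta)=k\log(2k-1)$. For $j\ge1$,
\[
rg_j(\eta)=k\log\frac{j+\nu-\nu/(2k)}{j+\nu/(2k)}\le kg_j(1)-e_j,\qquad e_j:=k\log\Big(1+\frac{\nu}{2kj}\Big).
\]
Therefore \eqref{eq:gain} gives $\log\mu_k\le k\log(2k)+H-\sum_{j=1}^{q'}e_j$.

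As a function of $x=g_j(1)$, the quantity $e_j=k\log(1+(e^x-1)/(2k))$ is convex and vanishes at $0$. So $e_j/g_j(1)$ is nonincreasing in $j$, and
\[
\frac1H\sum_{j=1}^{q'}e_j\ge\frac{\sum_{j=1}^{\nu}e_j}{\log\binom{2\nu}{\nu}}\ge\frac1{2\nu}\sum_{\nu/k\le j\le\nu}\frac{\nu}{4j}\ge\frac18\log\frac k2 .
\]
Put $\omega=(H\log H)/40$ and $k_0=\lceil\sqrt H\rceil$. Suppose that $H$ exceeds a large absolute constant. Then $k_0\le\nu$, and the estimates above give $\mu_{k_0}\le e^{-2\omega}$. Using (a) for the terms with $k<k_0$,
\[
S:=\sum_{k\ge2}\frac{\omega^{k-2}\mu_k}{k!}\le9\,\omega^{k_0}e^{-H/40}+e^{-\omega}\le\frac C\omega .
\]
For bounded $H$, the bound $S\le C/\omega$ follows from $\mu_k\le1$. If $\tau\ge N/\omega$, we conclude that
\[
\E\,\Psi(\pm z/\tau)\le\sum_{k\ge2}\frac{\mu_kN^{k-1}}{k!\,\tau^k}\le\frac{NS}{\tau^2}\le\frac{CN}{\omega\tau^2}.
\]

\medskip\noindent\textbf{Part (c).}
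For $\eta\le1/2$ we have $g_0(\eta)\le\log9$ and $g_j(\eta)\le2x_j+\eta^2x_j^3$. Comparison with integrals gives $\sum_{j=1}^q2x_j\le\nu\log(1+2q/\nu)$ and $\sum_{j\ge1}x_j^3\le\nu/4$. Also $N\ge q^\nu/\nu!\ge(eq/\nu)^\nu/(e\sqrt\nu)$. For $q\ge\nu^2$ it follows that
\[
\frac{V_\eta}N\le9e\sqrt\nu\,\Big(\frac2e\Big)^\nu\Big(1+\frac{\nu}{2q}\Big)^\nu e^{\eta^2\nu/4}\le C\sqrt d\,\Big(\frac2e\Big)^de^{\eta^2d}.
\]
Since $r\le1$, we have $\Psi(-x)\le\min\{x,x^2\}\le x^{1+r}$ for $x\ge0$. So \eqref{eq:moment} yields $\psi_-(\tau)\le(V_\eta/\tau)^r$. As $r\ge\eta$, this is at most $\zeta$ when $\tau\ge V_\eta\zeta^{-1/\eta}$. The choice $\eta=d^{-1/3}/2$ proves the claim.
\end{proof}

\section{Lower Bounds}\label{app:lower}

A cap of radius $\varrho$ is a set $\{w\in\Sph:\|w-x\|<\varrho\}$ with $x\in\Sph$. For $\varrho\le2$ its measure is
\[
\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma(\nu/2)}\int_0^{\varrho^2/2}\big(y(2-y)\big)^{(\nu-2)/2}\,dy,
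\]
and the prefactor lies in $[1/2,\nu]$. Hence the measure is at most $\varrho^\nu$, and it is at least $(\varrho/3)^\nu$ when $\varrho\le1$. Taking a maximal $2\varrho$-separated set shows that there are at least $(2\varrho)^{-\nu}$ disjoint caps of radius $\varrho$.

\begin{proof}[Proof of Lemma~\ref{lem:holes}]
\textbf{A localized polynomial.}
The orthonormal polynomials $Q_\ell=\sqrt{\alpha_{\ell,d}}\,P_d^\ell$ satisfy $tQ_\ell=\beta_{\ell+1}Q_{\ell+1}+\beta_\ell Q_{\ell-1}$, where $\beta_\ell>0$ and
\[
4\beta_\ell^2=1-\frac{(d-2)(d-4)}{(2\ell+d-2)(2\ell+d-4)}.
\]
Let $q\ge d^2$ and $k=\lfloor qd^{-2/3}\rfloor$, so that $4\le k\le q/2$. Put $2\beta=1-d^2/(8q^2)$. For $q-k\le\ell\le q+1$, the formula gives $|\beta_\ell-\beta|\le Cd^{4/3}/q^2$.

Let $u_\ell=\sin^2(\pi(q-\ell)/k)$ for $q-k\le\ell\le q$, and $u_\ell=0$ otherwise. For a pole $x$, put $t=\langle x,w\rangle$ and $f_x(w)=\sum_\ell u_\ell Q_\ell(t)$. Then $\|f_x\|_2^2\ge ck$. The coefficient of $Q_\ell$ in $(2\beta-t)f_x$ vanishes unless $q-k\le\ell\le q$. In that range it equals
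\[
\beta(2u_\ell-u_{\ell-1}-u_{\ell+1})+O(d^{4/3}/q^2)=O(k^{-2}+d^{4/3}/q^2)=O(d^{4/3}/q^2).
\]
After normalizing $f_x$, we therefore have $\|(2\beta-t)f_x\|_2\le Cd^{4/3}/q^2$. Note that $\|w-x\|^2=2(1-t)$. By Chebyshev's inequality, all but $\delta^2$ of the integral of $f_x^2$ lies in the cap about $x$ of radius
\[
\varrho=\frac d{2q}\big(1+C\delta^{-1}d^{-2/3}\big)^{1/2}.
\]
Since $N\le2e(eq/\nu)^\nu$, the measure $\mu$ of this cap satisfies
\begin{equation}\label{eq:cap}
N\mu\le N\varrho^\nu\le(e/2)^de^{C_\delta d^{1/3}} .
\end{equation}

\medskip\noindent\textbf{An empty cap.}
If $q\ge C_\delta d^2$, there are $M\ge(2\varrho)^{-\nu}\ge q^{\nu/2}\ge N^{1/4}$ disjoint caps of this radius. In particular $\mu\le1/2$. By \eqref{eq:cap}, the hypothesis on $m$, with a large enough constant, gives $m\mu\le(\log N)/16$. Each cap is then empty with probability $p=(1-\mu)^m\ge N^{-1/8}$. Two caps are both empty with probability $(1-2\mu)^m\le p^2$.

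Call a cap \emph{good} if it is empty and its center $x$ satisfies $\frac1m\sum_if_x(w_i)^2\le\delta$. Conditionally on the cap being empty, this average has mean at most $\delta^2/(1-\mu)\le2\delta^2$. So each cap is good with probability at least $(1-2\delta)p$. The number $X$ of good caps satisfies
\[
\Pr[X>0]\ge\frac{(\E X)^2}{\E X^2}\ge\frac{(1-2\delta)^2(Mp)^2}{Mp+(Mp)^2}\ge\frac{(1-2\delta)^2}{1+N^{-1/8}} .
\]
If a good cap exists, then $A_m\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clusters}]
The polynomial $f_x(w)=\langle Y(x),Y(w)\rangle/\sqrt N$ has unit norm, and $f_x(x)=\|f_x\|_\infty=\sqrt N$. On each great circle it is a trigonometric polynomial of degree at most $q$. By Bernstein's inequality its derivative there is at most $q\sqrt N$. So $f_x\ge\sqrt N/2$ on the cap of radius $1/(4q)$ about $x$. If such a cap contains $k=\lceil4Rm/N\rceil$ sample points, then $B_m\ge R$.

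There are at least $q^\nu$ disjoint caps of this radius. Since $N\ge(q/\nu)^\nu$, each has measure at least $(12q)^{-\nu}\ge d^{-3\nu}/N$. Shrink them to measure exactly $\mu=d^{-3\nu}/N$.

We have $k\le5Rm/N$. For small $c_R$, the hypothesis forces $N\ge q\ge d^{1/c_R}\ge5R$, so $k\le m$. A given cap contains at least $k$ points with probability at least
\[
\binom mk\mu^k(1-\mu)^m\ge\Big(\frac{m\mu}{ek}\Big)^k\ge\big(5eR\,d^{3\nu}\big)^{-5Rm/N}\ge q^{-\nu/2},
\]
where the last step again holds for small $c_R$. Multinomial counts are negatively associated \cite{JP83}. Hence the probability that no cap contains $k$ points is at most $(1-q^{-\nu/2})^{q^\nu}\le e^{-q}$.
\end{proof}

\section{The Marchenko--Pastur Law in Every Degree}\label{app:mp}

Let $d\to\infty$ and $m/N\to\rho\in(1,\infty)$, with $q$ arbitrary. We use the standard leave-one-out argument, with rotation invariance in place of concentration of quadratic forms. Fix $t>0$ and write $y_i=Y(w_i)$. Let $\R=(\frac1m\sum_iy_iy_i^\top+t\I)^{-1}$, and let $\R_i$ be the same matrix with the $i$th summand removed.

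Fix $x\in\Sph$. By the Sherman--Morrison formula,
\[
0\le Y(x)^\top(\R_i-\R)Y(x)\le\langle\R_iY(x),y_i\rangle^2/m .
\]
The Efron--Stein inequality, Lemma~\ref{lem:tails}(a) and $H\ge\log d$ give
\[
\operatorname{Var}\Big(\frac1mY(x)^\top\R\,Y(x)\Big)\le\frac{9N^3e^{-H/40}}{m^3t^4}\to0 .
\]
Rotations act orthogonally on $\Pq$, so the mean of this quantity does not depend on $x$. Averaging over $x$ shows that the mean is $Ns_t/m$, where $s_t=\E\Tr\R/N$. It also shows that $\Tr\R/N-s_t\to0$ in $L^2$.

The same argument applies to $\R_i$, which is independent of $y_i$ and satisfies $|\Tr\R_i-\Tr\R|\le1/t$. So $G_i=y_i^\top\R_iy_i/m$ satisfies $G_i-s_t/\rho\to0$ in $L^2$. Taking expectations in the identity $N=t\Tr\R+\sum_iG_i/(1+G_i)$ gives
\[
1=ts_t+\frac{s_t}{1+s_t/\rho}+o(1).
\]
The right side is increasing in $s_t$. The unique positive root of the limiting equation is $\int(x+t)^{-1}\,d\mu_\rho(x)$, where $\mu_\rho$ is the Marchenko--Pastur law with support $[(1-\rho^{-1/2})^2,(1+\rho^{-1/2})^2]$. This holds for every $t>0$, so the empirical spectral distribution converges to $\mu_\rho$ in probability. In particular, $A_m\le(1-\rho^{-1/2})^2+o(1)$ and $B_m\ge(1+\rho^{-1/2})^2-o(1)$ in probability.

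\end{document}
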